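# With Few Qubits and a Black-Box Sensor, Quantum Belief Updates Must Pay the Exponential In-Degree Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a partially observable environment can update its belief by sampling from the posterior of a Bayesian network. For $N$ nodes, in-degree $M$ and evidence probability $p$, one sample costs $O(NM/p)$ by classical rejection sampling and $O(N2^M/\sqrt p)$ by its quantum version. Cunha et al. conclude from this comparison that only sparse networks allow a speed-up. The factor $2^M$, however, is the cost of one particular circuit. We study how far it can be reduced when the sensor is a black box, all other tables are known, and elementary quantum operations are counted.

We construct networks with $N=\operatorname{polylog}(l/p)$ on which every algorithm with $W\le l/(64\sqrt p)$ qubits needs
$$\Omega\Big(l\cdot\min\Big\{\frac1p,\ \frac{1+2^M/W}{\sqrt p}\Big\}\Big)$$
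operations to produce $l$ samples. The algorithm may use mid-circuit measurements and feed-forward from an unbounded classical computer. With $\operatorname{poly}(N)$ qubits, the better of the two rejection samplers is therefore optimal up to a factor $\operatorname{poly}(N)$. Our bound is tight, up to such a factor, whenever $W\le l$ and the device can hold one sampler. For algorithms without mid-circuit feed-forward we obtain the full trade-off, in which a penalty of order $1+\sqrt{2^M/l}$ remains even with unlimited qubits.

## 1 Introduction

Model-based reinforcement learning under partial observability requires the agent to condition on what it observes. When the environment is a dynamic decision network, this belief update is an inference problem in a Bayesian network. It is expensive when the observation is unlikely.

Cunha et al. (2025) accelerate the update with the quantum rejection sampler of Low, Yoder and Chuang (2014). They count gates, so each amplification step pays for reading conditional probability tables (CPTs) with up to $2^M$ rows. A classical sampler reads one row per table. For a single observation of probability $p$, their break-even condition is
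$$p^{-1/2}\ \ge\ 2^M/M, \tag{1}$$
and they conclude that dense networks give no speed-up.

Condition (1) compares two upper bounds. A different algorithm might read the tables only occasionally, keep a useful state in quantum memory, or make partial measurements and let a classical computer do the look-ups. To know whether the penalty is real, one needs a lower bound covering all of these strategies. Query lower bounds cannot provide it, because $O(p^{-1/2})$ queries per sample suffice for every $M$.

We prove two lower bounds on the total number of operations. In both, the algorithm knows every dense table and accesses the sensor only through its encoding operator.

The first allows arbitrary measurements and classical control. It shows that a device with $W\le l/(64\sqrt p)$ qubits can reduce the penalty by at most a factor of order $W$. With $\operatorname{poly}(N)$ qubits, (1) is thus the true worst-case threshold up to polynomial factors, however many samples are requested.

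The second concerns algorithms that repeatedly compile a circuit, run it and measure, as that of Cunha et al. does. For these we determine the optimal penalty, up to polynomial factors, for all numbers of samples and all devices large enough to run a sampler.

The main step is to show that a stretch of about $2^M$ operations acts on the sensor like a polynomial of degree $O(W)$, apart from about $2^M$ classical queries. This holds although the controller knows the tables and the quantum memory may be in any state when the stretch begins.

*Paper structure.* Section 2 reviews related work and Section 3 fixes the model. Section 4 describes the hard networks. Section 5 states the bounds and their consequences, and Section 6 discusses limitations. The proofs are in Appendices A and B.

## 2 Related work

One line of work studies the cost of a single coherent table look-up. Jaques and Rattew (2023) show by counting that a circuit for a generic table needs nearly as many gates as the table has rows; see Zhang et al. (2026) for a recent survey. Such bounds do not show that a search algorithm must pay this cost in every iteration. Indeed, Chailloux, Naya-Plasencia and Schrottenloher (2017) avoid doing so in collision and multi-target search.

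A second line of work amortizes look-ups. Beals et al. (2013) perform many in parallel with a sorting network. Huggins, Khattar and Wiebe (2025) combine mass-produced look-ups with parallel amplitude amplification. Our upper bound combines these two ideas, and we include it only to show tightness. Huggins et al. and Dalzell et al. (2025) also implement look-ups by teleportation with table-dependent corrections, which is why lower bounds that allow feed-forward are of interest.

Finally, there are query lower bounds for search (Bennett et al., 1997; Ambainis, 2002; Klauck, Špalek and de Wolf, 2007). For our problem they give $\Omega(l/\sqrt p)$, which is the best earlier bound we know of. It has no dependence on $M$.

Our proofs borrow several tools. The hash function is that of Christiani, Pagh and Thorup (2015). Replacing quantum memory by the maximally mixed state is due to Aaronson (2005), and Klauck et al. apply it segment by segment. Our rule for exposing predictable values adapts presampling and density restoration (Coretti et al., 2018; Göös, Pitassi and Watson, 2017). Aaronson et al. (2021) showed that degree bounds the adversary quantity that we use. Our contribution is to combine these tools into operation counts for an algorithm that interacts with a classical holder of the tables.

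## 3 Background

### 3.1 Belief updates

Given a belief $b$, an action $a$ and an observation $o$, the updated belief is
$$b'(s')\ \propto\ P(o\mid s',a)\sum_s P(s'\mid s,a)\,b(s).$$
The normalizing constant is the evidence probability $p$. An **$l$-sample belief update** outputs $l$ states whose joint law is within total variation distance $1/10$ of $l$ independent draws from $b'$.

The belief and the transition model are given as a Bayesian network with $N$ binary nodes, explicit CPTs and in-degree at most $M$. Auxiliary nodes are allowed. The sensor is one additional node, a Boolean function $\chi$ of the new state. It is available only through the operator
$$\mathcal U_2\,|s'\rangle|o\rangle=|s'\rangle|o\oplus\chi(s')\rangle .$$

### 3.2 Cost model

An **algorithm** consists of a classical controller and a device with $W$ qubits, initially all zero. The controller knows the explicit CPTs and $p$, and has unlimited time, memory and randomness. It issues instructions of three kinds:

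1. Apply any two-qubit unitary to any pair of qubits.
2. Measure a qubit and report the outcome.
3. Apply $\mathcal U_2$ to a fixed register of the device.

Each instruction may depend on all earlier outcomes. The **cost** is the expected number of instructions on the worst admissible sensor. Idle qubits are free, and there is no quantum random access memory gate.

An algorithm is **restarting** if it works in rounds of the following form. A round begins in the all-zero state, applies a sequence of gates and sensor calls chosen before the round, and ends by measuring and resetting the qubits it used.

## 4 Networks with keyed states

We want dense tables from which one value can be computed with a few look-ups, while no short description predicts many values. Throughout, $n,l,M$ are positive integers with
$$p=l/2^n\le 2^{-12},\qquad 6\le M\le n.$$
We put $d=2^{M-5}$ and $\lambda=C_0n^2$, where $C_0$ is a sufficiently large absolute integer constant.

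**Lemma 4.1.** *There is a distribution on functions $h:\{0,1\}^n\to\{0,1\}^\lambda$ under which any $d$ values are independent and uniform. Every $h$ in its support is computed by a Bayesian network with $O(n^4)$ deterministic binary nodes of in-degree at most $M$.*

Appendix A recalls the construction. We call $x\in\{0,1\}^n$ a *seed* and $h(x)$ its *key*.

**Definition 4.2.** For a set $K$ of *marked* seeds, the network $\mathcal N(h,K)$ is as follows. The current state is a uniform seed $x$. The next state is $(x,h(x))$. The sensor is
$$\chi(x,y)=1\quad\Longleftrightarrow\quad x\in K\ \text{ and }\ y=h(x).$$

The algorithm knows $h$ and is promised that $|K|=l$. The observation $1$ then has probability $p$, and the posterior is uniform on the $l$ marked states. The sensor is a disjunction of $l$ equality tests. It reveals nothing about a seed unless it is also given the key.

## 5 Complexity analysis

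Proofs for this section are in Appendix B. The letter $c$ denotes a positive absolute constant.

### 5.1 Algorithms with feed-forward

**Theorem 5.1.** *Let $W\le l/(64\sqrt p)$. There is a function $h$ from Lemma 4.1 such that every $W$-qubit algorithm performing the $l$-sample belief update on all networks $\mathcal N(h,K)$ with $|K|=l$ has cost at least*
$$c\,l\cdot\min\Big\{\frac1p,\ \frac{1+2^M/W}{\sqrt p}\Big\}.$$

The hypothesis holds for all $W\le l$. Since $l/\sqrt p\ge2^{n/2}$, it also holds for $W=\operatorname{poly}(N)$ once $n$ is large.

**Corollary 5.2.** *On these networks, algorithms with $\operatorname{poly}(N)$ qubits have cost per sample at least*
$$\min\{1/p,\ 2^M/\sqrt p\}\,/\operatorname{poly}(N).$$

### 5.2 Restarting algorithms with any number of qubits

Define the penalty
$$\Gamma=1+\sqrt{\frac{2^M}{l}}+\frac{2^M}{\sqrt{W\min\{W,l\}}}.$$

**Theorem 5.3.** *For every $W$ there is a function $h$ from Lemma 4.1 such that every restarting $W$-qubit algorithm for the same task has cost at least*
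$$\frac{c}{n^3}\,l\cdot\min\Big\{\frac1p,\ \frac{\Gamma}{\sqrt p}\Big\}.$$

### 5.3 Tightness and the break-even point

**Proposition 5.4.** *Consider any network as in Section 3.1 whose CPT entries are multiples of $2^{-\beta}$. There is a quantity $Q=\operatorname{poly}(N,\beta,\log(l/p))$ such that, for every $W\ge Q$, a restarting $W$-qubit algorithm draws $l$ exact independent posterior samples at cost at most $Q\,l\cdot\min\{1/p,\Gamma/\sqrt p\}$.*

Thus Theorem 5.3 is tight up to polynomial factors. So is Theorem 5.1 when $Q\le W\le l$, because then $\Gamma=\Theta(1+2^M/W)$. Up to such factors, the worst-case break-even condition is $p^{-1/2}\ge\Gamma$:

| Qubits | Optimal penalty | Lower bound covers |
|---|---|---|
| $W=\operatorname{poly}(N)$ | $2^M$ | all algorithms |
| $W\le l$ | $1+2^M/W$ | all algorithms |
| $l\le W\le 2^M$ | $2^M/\sqrt{lW}$ | restarting algorithms |
| unlimited | $1+\sqrt{2^M/l}$ | restarting algorithms |

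The lower bounds also apply to algorithms that output an estimate of $b'$ within expected total variation distance $1/10$. The $l$ heaviest states of such an estimate miss at most a fifth of the marked states on average, and the proofs need only a list that misses at most half.

## 6 Conclusion

The exponential penalty in the analysis of Cunha et al. is inherent in the belief update when the sensor is a black box and the device has polynomially many qubits. Classical look-ups, mid-circuit measurements and amortization over samples cannot remove it. Additional qubits can reduce it, at the rate given by $\Gamma$.

The results have three limitations. First, they use a black-box sensor. With every table explicit, our unbounded controller could sample by itself. Second, they concern one belief update on worst-case networks with more than $l$ states, so they do not exclude a planner that avoids such updates. Third, when $W$ is much larger than $l$ and $l<2^M$, we have a matching bound only for restarting algorithms. Determining the effect of feed-forward for $l<W<2^M$ is a natural next step.

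## Appendix A: The key function

*Proof of Lemma 4.1* (following Christiani, Pagh and Thorup). Call a map $f$ into $(\{0,1\}^{M-1})^{n+1}$ *separating* if every nonempty set of at most $d$ inputs has a member $x$ and a coordinate $i$ such that $f_i(x)\ne f_i(x')$ for all other members $x'$. A map defined only on the empty string is separating.

Suppose $f$ is separating on $\{0,1\}^j$, where $j<n$. For a bit $z$, set
$$f'(x,z)=\bigoplus_{i=1}^{n+1}T_i[f_i(x),z],$$
where the $T_i$ are independent uniformly random tables with $M$-bit addresses. In any nonempty set of at most $d$ inputs, some input reads an entry that no other reads. Removing such inputs one at a time shows that $f'$ is $d$-wise independent and uniform.

Take entries of $(n+1)(M-1)$ bits. Fix $s$ inputs, with $2\le s\le d$, and one coordinate of $f'$. If no value in that coordinate is unique, then at least $s/2$ inputs repeat an earlier value. This has probability at most $2^s(s/2^{M-1})^{s/2}\le2^{-s}$. The coordinates are independent, so $f'$ fails to be separating with probability at most
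$$\sum_{s\ge2}2^{ns}\,2^{-s(n+1)}\le\tfrac12.$$
We can therefore fix tables that make $f'$ separating.

Repeat this until $j=n-1$. In the last step, use $\lambda$-bit entries, leave the tables random, and let $h=f'$. Each output bit of a table is a node with $M$ parents, and the XORs use nodes with two parents. There are $O(n^3M+n\lambda)=O(n^4)$ nodes. ∎

## Appendix B: Complexity analysis

Sections B.1 and B.2 set up the argument. Sections B.3 and B.4 analyze one stretch of the computation, and B.5 proves Theorem 5.1. Sections B.6 and B.7 prove Theorem 5.3 and Proposition 5.4. Two standard inequalities are stated in B.8.

### B.1 Normal form

Suppose that for every $h$ in the support there is an algorithm of cost at most $G/100$, where $G$ is an integer. We bound $G$ from below, and may assume $G\le2^n$.

Stop each algorithm after $G$ instructions, with arbitrary output. Replace each gate by one within operator distance $2^{-n}/100$ from a fixed net of size $2^{O(n)}$. Each modification changes the output law by at most $1/100$. Number the qubits in order of first use. An instruction is now described by $a=O(n+\log\lambda)$ bits, and $a\le\lambda/8$ for large $C_0$.

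The expected fraction of $K$ missing from the output is at most $1/e+1/10+2/100<1/2$. For each $h$ we can therefore fix the controller's coins so that:

(∗) The algorithm always lists at most $l$ seeds. For uniform $K$ of size $l$, the expected number of marked seeds not listed is at most $l/2$.

A restarting algorithm remains restarting if we stop it before any round that would exceed the budget.

### B.2 A progress measure

Fix $h$. Store $K$ in a register $V$ with one qubit $V_x$ per seed, and replace each measurement by copying its outcome into a *record* register. Write $P_x=|1\rangle\langle1|$ and $X_x$ for the projector and the Pauli operator on $V_x$. On the sensor register, let
$$\Pi_x=|x,h(x)\rangle\langle x,h(x)|\otimes|-\rangle\langle-|.$$
These projectors are mutually orthogonal, and a sensor call is $O=I-2\sum_xP_x\Pi_x$.

Start $V$ in $(|D_l\rangle+|D_{l-1}\rangle)/\sqrt2$, where $|D_j\rangle$ is the uniform superposition of sets of size $j$. We track the expectation of $A=\sum_xX_x$.

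For the analysis we may also *expose* a seed $x$, which means copying $V_x$ into the record in the standard basis. The choice of seeds may depend on $h$ and on the record. Exposures do not change the joint law of $K$ and the algorithm's outcomes.

**Lemma B.1.** *Suppose that at most $b$ seeds are exposed on every branch.*

1. *Over the whole computation, $\langle A\rangle$ falls by at least $l/(4\sqrt p)$.*
2. *The exposures change $\langle A\rangle$ by at most $\sqrt{lb}$ in total.*
3. *Each instruction changes $\langle A\rangle$ by at most $2$.*

*Proof.* Write $\Pr_j$ for probabilities when $K$ is uniform of size $j$. Within the support of the state, $X_x$ connects sets of size $l$ containing $x$ to sets of size $l-1$ not containing it. Hence, for any event $E$ determined by the record,
$$|\langle X_x\mathbf 1_E\rangle|\le\sqrt{\Pr\nolimits_l[E,\,x\in K]\ \Pr\nolimits_{l-1}[E,\,x\notin K]}. \tag{2}$$

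Initially $\langle A\rangle=\sqrt{l(2^n-l+1)}$. At the end, split each term according to whether $x$ is listed. By (2), Cauchy–Schwarz and (∗),
$$\langle A\rangle\le l+\sqrt{(l/2)(2^n-l+1)}.$$
Part 1 follows from $\sqrt{l2^n}=l/\sqrt p$ and $p\le2^{-12}$.

Exposing $x$ on an event $E$ removes the term $\langle X_x\mathbf 1_E\rangle$ and leaves the other terms unchanged. The removed term is zero if $x$ was exposed before. Apply (2) to the events that $x$ is first exposed at a given moment, and sum over seeds and moments. The first factors under the root sum to at most $l$ and the second to at most $b$, so Cauchy–Schwarz gives part 2.

Only sensor calls fail to commute with $A$, and $[A,O]=-2\sum_x[X_x,P_x]\Pi_x$ has norm $2$. This gives part 3. ∎

With no exposures, we recover the known query bound
$$G\ge l/(8\sqrt p). \tag{3}$$

### B.3 A guessing game

Fix integers $2\le k\le g\le\min\{d/2,\,2^{n-8}\}$. A *sender* holds $(h,\omega)$. Here $h$ is distributed as in Lemma 4.1, and $\omega$ is a finite random variable with any fixed joint law with $h$. A *guesser* starts with no information about either.

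The game has $g$ steps. In each step the sender sends an $a$-bit instruction, determined by $(h,\omega)$ and the earlier replies. She then makes announcements until she says "stop". After that, the guesser may record a private guess, and he sends a reply.

The announcements follow a fixed rule. For the current transcript $\tau$, let $R_\tau$ be the set of pairs $(h,\omega)$ that would produce the sender's messages in $\tau$, given the replies in $\tau$. Let $I$ be a set of between $1$ and $k$ seeds not yet announced. Call $(I,y)$ *heavy* if
$$\Pr[\,h|_I=y\mid R_\tau\,]>2^{-\lambda|I|/2}.$$
If $R_\tau$ has probability zero, nothing is heavy.

If at most $g$ seeds have been announced and some heavy pair agrees with $h$, the sender announces the first such pair. She attaches one extra bit per seed, determined by $(h,\omega)$. Otherwise she says "stop". At most $2g$ seeds are ever announced, and their choice depends only on $h$ and $\tau$.

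A *pattern* consists of steps $s_1<\dots<s_k$ and distinct seeds $x_1,\dots,x_k$. The guesser *wins* on the pattern if, for every $i$, the seed $x_i$ is still unannounced after the "stop" of step $s_i$, and his guess in that step is $h(x_i)$.

**Lemma B.2.** *For every pattern and every randomized guesser, the winning probability is at most $2^{-10nk}$.*

*Proof.* Fix the guesser's coins. Say that a run *overflows* if more than $g$ seeds are announced.

*Overflow is rare.* Consider the transcript at the moment of overflow, when $u$ seeds have been announced, with $g<u\le2g\le d$. It is determined by the following data:

- the instructions, with at most $2^{ag}$ choices;
- the sizes and steps of the announcements, with at most $(2g)^u$ choices;
- for each announcement of size $j$, its seeds, its extra bits, and its index among the heavy values, with at most $(2^{n+1}2^{\lambda/2})^j$ choices.

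Each such transcript fixes $u$ values of $h$, so it has probability at most $2^{-\lambda u}$. The probability of overflow is therefore at most
$$2^{ag}\sum_{u>g}\big(4g\,2^n\,2^{-\lambda/2}\big)^u\le2^{-\lambda g/8}\le 2^{-\lambda k/8}.$$

*Grouping the guesses.* In a winning run, let $e_i\ge i$ be the largest $j\le k$ such that $x_i$ is unannounced after the "stop" of step $s_j$. Fix one of the at most $k^k$ possible vectors $(e_i)$.

For each interval $[i,e_i]$, take the largest power of two that divides one of its members. The interval contains exactly one multiple of that power. There are at most $1+\log_2k\le n$ possible powers, so one of them is shared by at least $k/n$ intervals.

Group these intervals by the multiple they contain. This gives indices $j_1<\dots<j_r$ and disjoint nonempty sets of seeds $I_1,\dots,I_r$, with $\sum_u|I_u|\ge k/n$. The seeds of $I_u$ have been guessed by step $s_{j_u}$ and are then still unannounced. If $u<r$, they are all announced before the "stop" of step $s_{j_{u+1}}$.

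*Multiplying over groups.* Let $E_0$ be the certain event. Let $E_u$ be the event that:

- for each $u'\le u$, the guesses on $I_{u'}$ are correct, and at the "stop" of step $s_{j_{u'}}$ these seeds are unannounced and there has been no overflow;
- for each $u'<u$, the seeds of $I_{u'}$ are announced before the "stop" of step $s_{j_{u'+1}}$.

Let $\tau$ be the transcript just before the "stop" of step $s_{j_u}$ in some run belonging to $E_u$. It displays $h$ on $I_1,\dots,I_{u-1}$ and determines the guesses there. So every run through $\tau$ belongs to $E_{u-1}$.

The transcript $\tau$ followed by "stop" also determines the guesses $y$ on $I_u$. For $E_u$ to occur we need $h|_{I_u}=y$. The pair $(I_u,y)$ cannot be heavy, since the sender would then not stop. Thus $\Pr[E_u\text{ with this stop}\mid\tau]\le2^{-\lambda|I_u|/2}$. A run passes through at most $g+1$ such transcripts, so
$$\Pr[E_u]\le(g+1)\,2^{-\lambda|I_u|/2}\,\Pr[E_{u-1}].$$

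A win without overflow and with the given $(e_i)$ implies $E_r$. The winning probability is therefore at most
$$2^{-\lambda k/8}+k^k(g+1)^k\,2^{-\lambda k/(2n)},$$
which is at most $2^{-10nk}$ for large $C_0$. ∎

### B.4 One segment of the computation

Let $g=2^{M-8}$ and suppose $W\le g$. A *segment* is a block of $g$ consecutive instructions.

**Lemma B.3.** *For each segment there is a way to expose at most $2g$ seeds during it such that the net change of $\langle A\rangle$ caused by its instructions has absolute value at most $3W$, on average over $h$.*

*Proof.* Put $k=W$.

*The exposures.* Draw $h$ and run the computation up to the start of the segment. Let $m$ be the controller's outcomes so far, and let $v$ be the result of measuring $V$. Let $F$ be an independent set, uniform among the sets of at most $k$ seeds. There are at most $2^{nk}$ such sets.

Define a sender by $\omega=(m,v\oplus F)$. Her instructions are those that the controller for $h$ issues after the outcomes $m$ followed by the replies. Her extra bit for $x$ is $(v\oplus F)_x$.

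This fixes the announcement rule of B.3 as a function of $h$ and the transcript. In the actual computation, before executing each instruction, we expose the seeds selected by this rule. The copied values of $V$ serve as the extra bits. Let $B$ be the set exposed so far *in this segment*. It is determined by $h$ and the record.

*A deformation.* Put $P_x(\theta)=e^{-i\theta X_x}P_xe^{i\theta X_x}$. Within the segment, replace each sensor call by the unitary
$$O(\theta)=I-2\sum_{x\in B}P_x\Pi_x-2\sum_{x\notin B}P_x(\theta)\Pi_x. \tag{4}$$
Keep the true state at the start of the segment, and let $\Psi(\theta)$ be the resulting unit vector at its end.

With $A_B=\sum_{x\notin B}X_x$, we have $O'(0)=-i[A_B,O]$. In the true computation $\langle A_B\rangle=\langle A\rangle$, because the record holds a copy of $V_x$ for each $x\in B$. By the product rule, the net change of $\langle A\rangle$ caused by the instructions equals
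$$i\,\langle\Psi(0)|\Psi'(0)\rangle. \tag{5}$$
We bound this by showing that $\Psi(\theta)$ is close to a trigonometric polynomial of degree $2k$.

*Expansion.* Expand every call (4) into the part $I-2\sum_{x\in B}P_x\Pi_x$ and the terms $-2\cdot\mathbf 1[x\notin B]\,P_x(\theta)\Pi_x$. Call such a term a *hit* on $x$. Write
$$\Psi=\Psi_{\rm low}+\Psi_{\rm high},$$
where $\Psi_{\rm low}$ collects the products that hit fewer than $k$ distinct seeds.

On each branch of the record, only hits act on $V_x$ before $x$ enters $B$, and there are no hits on $x$ afterwards. Since $P_x(\theta)$ is idempotent and has degree $2$, the degree of $\Psi_{\rm low}$ is at most $2k$. The degree of $\Psi_{\rm high}$ is at most $2g$.

Group the products in $\Psi_{\rm high}$ by the first $k$ distinct seeds $x_i$ that they hit and the steps $s_i$ of these first hits. This is a pattern. The sum of one group is the result of the following experiment:

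- At step $s_i$, apply the hit on $x_i$. This gives zero if the instruction is not a sensor call.
- At the other calls before $s_k$, apply (4) with its last sum restricted to seeds already hit. This operator is unitary.
- After $s_k$, run the deformed segment, which preserves norms.

The norm of the group is therefore $2^k\sqrt{\pi}$, where $\pi$ is the probability of passing the $k$ projections.

*Reduction to the game.* On passing branches, nothing acts on $V_{x_i}$ within the segment before step $s_i$. We may thus move $P_{x_i}(\theta)$ to the start and replace its later occurrences by the identity. All remaining operations are controlled by $V$ in the standard basis. So we may measure $V$ and $m$ immediately after these initial projections.

The projections act only on $V_{x_1},\dots,V_{x_k}$. An outcome $(m,v')$ therefore has probability at most
$$\sum_{F\subseteq\{x_1,\dots,x_k\}}\Pr[\,m,\ v=v'\oplus F\mid h\,]\ \le\ 2^{nk}\Pr[\,\omega=(m,v')\mid h\,].$$
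Conditioned on this outcome, the state $\rho$ of the device satisfies $\rho\preceq I=2^W\cdot I/2^W$. Hence $\pi\le2^{nk+W}\pi^*$, where $\pi^*$ is the passing probability when $(m,v')$ is distributed as $\omega$ and the device starts maximally mixed. The quantity $\pi^*$ does not depend on $\theta$.

A guesser can simulate this last experiment. He keeps a classical description of a maximally mixed device, executes the instructions, and replies with the outcomes. For $x\in B$ he has been told $h(x)$ and $v'_x$. At step $s_i$ he measures the sensor register in the basis $|x,y\rangle|\pm\rangle$ and guesses the $y$ he finds. He then treats $(x_i,y)$ as marked until $x_i$ is announced.

Whenever his outcomes are $(x_i,h(x_i),-)$, his simulation agrees with the experiment. So $\mathbb E_h\pi^*$ is at most his winning probability, which is at most $2^{-10nk}$ by Lemma B.2.

*Conclusion.* There are at most $(g2^n)^k$ patterns. Put $\varepsilon=\sup_\theta\|\Psi_{\rm high}(\theta)\|$. The triangle inequality and Jensen's inequality give
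$$\mathbb E_h\,\varepsilon\le(2g\,2^n)^k\big(2^{nk+W}2^{-10nk}\big)^{1/2}\le2^{-2nk}.$$
Applying Lemma B.5 to the two parts of $\Psi$,
$$\|\Psi'(0)\|\le2k(1+\varepsilon)+2g\varepsilon\le2W+4g\varepsilon.$$
The expectation of the right side is at most $3W$, and (5) completes the proof. ∎

### B.5 Proof of Theorem 5.1

If $W>2^{M-8}$, then $1+2^M/W\le257$ and (3) suffices. Otherwise, cut the computation into $J=\lceil G/g\rceil$ segments, padding the last with identity gates. Choose the exposures by Lemma B.3, one segment after another.

At most $2gJ$ seeds are exposed. Averaging Lemma B.1 over $h$ gives
$$\frac{l}{4\sqrt p}\le3JW+\sqrt{2lgJ}.$$
One of the two terms is at least half the left side, so
$$J\ge\frac{l}{24W\sqrt p}\qquad\text{or}\qquad J\ge\frac{2^n}{128\,g}.$$
In both cases $J\ge2$, by the hypothesis on $W$ and because $g\le2^{n-8}$. Therefore
$$G\ge\frac{Jg}{2}\ge\min\Big\{\frac{2^{M-8}\,l}{48\,W\sqrt p},\ \frac{l}{256\,p}\Big\}.$$
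Combining this with (3) proves the theorem. ∎

### B.6 Proof of Theorem 5.3

Put $\kappa=3\lambda$ and $g_0=\lfloor d/(2\kappa)\rfloor$. For $W\le l$, the claim follows from Theorem 5.1, so let $W>l$. If $l>d/2$ or $g_0=0$, then $\Gamma=O(n^2)$ and (3) suffices. Assume from now on that $l\le d/2$ and $g_0\ge1$.

Fix a set $K'$ of $l-1$ seeds. For a circuit $U$ without measurements, a state $\phi$ and a seed $x\notin K'$, define
$$\Delta_x=U^{K'\cup\{x\}}-U^{K'},\qquad \xi_x(U,\phi)=\tfrac14\|\Delta_x\phi\|^2,$$
where the superscript indicates the marked set.

**Lemma B.4.** *With probability at least $0.99$ over $h$, the following holds. For every $1\le g\le g_0$, every circuit $U$ of $g$ instructions and every state $\phi$,*
$$\sum_{x\notin K'}\min\{1,\ \nu\,\xi_x(U,\phi)\}\le2\kappa g,\qquad\text{where }\nu=\lceil g/W\rceil .$$

*Proof.* Fix $U$ and condition on $h|_{K'}$. The matrix $Y_x=\Delta_x^\dagger\Delta_x/4$ lies between $0$ and $I$ and depends only on $h(x)$. These matrices are $(d/2)$-wise independent.

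Consider marking one additional pair $(x,y)$. By telescoping and Cauchy–Schwarz, the squared change in the final state is at most $4g$ times the total query weight of $(x,y)$ in the run $U^{K'}$. These weights sum to at most $g$ over all pairs. Averaging over $y=h(x)$ gives $\sum_x\mathbb EY_x\preceq g^22^{-\lambda}I$.

Restrict to the qubits that $U$ touches, take $\nu$ copies, and set
$$Z_x=I-(I-Y_x)^{\otimes\nu}.$$
Then $0\preceq Z_x\preceq I$ and $\|\sum_x\mathbb EZ_x\|\le\nu g^22^{-\lambda}\le1$. The copies comprise at most $2g+2\lambda$ qubits: if $g\le W$ there is one copy, and otherwise $\nu W\le2g$.

By Lemma B.6 with $r=\kappa g$, and a union bound over circuits, the probability that $\|\sum_xZ_x\|\ge\kappa g$ for some $g$ and $U$ is at most
$$\sum_{g\ge1}2^{ag}\,2^{2g+2\lambda}\,e^{2-\kappa g}\le0.01.$$
Outside this event, evaluate $\sum_xZ_x$ on $\phi^{\otimes\nu}$ and use $1-(1-\xi)^\nu\ge\frac12\min\{1,\nu\xi\}$. ∎

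*One round.* Suppose $h$ satisfies the lemma. Cut a round with $G_i$ gates and calls into $J=\lceil G_i/g_0\rceil$ pieces of length $g=\min\{G_i,g_0\}$, padding if necessary. Apply the lemma to each piece, with $\phi$ its initial state under $K'$.

At most $2\kappa gJ\le4\kappa G_i$ seeds have $\nu\xi_x>1$ in some piece. In each piece, the values $\xi_x$ of the other seeds sum to at most $2\kappa\min\{g,W\}$. Let $\xi_x^{(i)}\le1$ be the value for the whole round. By telescoping, it is at most $J$ times the sum of the values for the pieces. Treating $J=1$ and $J\ge2$ separately,
$$\sum_x\xi^{(i)}_x\le\Lambda(G_i),\qquad \Lambda(u)=6\kappa u+8\kappa u^2\,\frac{\min\{g_0,W\}}{g_0^2}.$$
Since $\Lambda$ is superadditive, $\sum_i\sum_x\xi_x^{(i)}\le\Lambda(G)$ along every run.

*All rounds.* Fix $x$. Abort the algorithm just before any round that would bring $\sum_i\xi_x^{(i)}$ above $1/400$. The outcome laws $\mu,\mu'$ of round $i$ under $K'$ and $K'\cup\{x\}$ have affinity
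$$\sum_z\sqrt{\mu(z)\mu'(z)}\ge1-2\xi_x^{(i)}.$$
By induction from the last round, the two laws of the whole transcript, with aborts, have affinity at least $1-2/400$. Their total variation distance is thus at most $1/10$, and
$$\Pr\nolimits_{K'\cup\{x\}}[x\text{ listed}]\le\Pr\nolimits_{K'}[x\text{ listed}]+\Pr\nolimits_{K'}[\text{abort for }x]+\tfrac1{10}.$$

Average over $h$, uniform $K'$ and uniform $x\notin K'$. By (∗) and Markov's inequality,
$$\frac12\le\frac{l+400\,\Lambda(G)}{2^n-l+1}+\frac1{10}+\frac1{100}.$$
Hence $\Lambda(G)\ge2^n/2000$. Since $\kappa=O(n^2)$ and $g_0\ge d/(4\kappa)$, this gives
$$G\ge\frac{c}{n^3}\min\Big\{\frac lp,\ 2^M\sqrt{\frac{l}{p\,\min\{W,2^M\}}}\Big\}.$$
Together with (3), this is the claim for $W>l$. ∎

### B.7 Proof of Proposition 5.4

Here "poly" means a polynomial in $N$, $\beta$ and $\log(l/p)$. If $\Gamma\ge p^{-1/2}$, use classical rejection sampling, with one round per sensor evaluation. Otherwise $l+2^M\le l\Gamma^2\le l/p$. We run
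$$k=\min\{\lfloor W/Q\rfloor,\ l+2^M\}$$
samplers side by side.

To look up $k$ addresses in a CPT, process the table in blocks of $k$ rows. For each block, sort the rows together with the addresses by a reversible sorting network, placing rows first among equal addresses. Pass once along the list, copying each value forward while the address stays the same. Undo the sort, add the values to the output registers, and uncompute. The whole table takes $(k+2^M)\operatorname{poly}$ gates and $k\operatorname{poly}$ qubits.

Each sampler draws a node by comparing its CPT entry with $\beta$ qubits in uniform superposition. One amplification step on all $k$ samplers therefore costs $(k+2^M)\operatorname{poly}$.

After $j$ steps, a sampler succeeds with probability $\sin^2((2j+1)\arcsin\sqrt p)$, and on success its output is an exact posterior sample (Brassard et al., 2002). Put $\rho=\min\{1,l/k\}\ge p$, and take the largest $j\ge0$ with
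$$(2j+1)\arcsin\sqrt p\le\tfrac\pi2\sqrt\rho.$$
Then $j+1=O(\sqrt{\rho/p})$, and the samplers succeed independently with probability at least $\rho/9$ each.

An expected $O(1+l/k)$ rounds yield $l$ samples. The total cost is
$$\frac{l}{\sqrt p}\cdot\frac{k+2^M}{\sqrt{k\min\{k,l\}}}\cdot\operatorname{poly}\ \le\ \frac{l\,\Gamma}{\sqrt p}\cdot\operatorname{poly}.$$
Enlarging the polynomial in the statement, while keeping this choice of $k$, completes the proof. ∎

### B.8 Auxiliary lemmas

**Lemma B.5** (Bernstein's inequality). *A trigonometric polynomial $f$ of degree at most $r$, with values in a Hilbert space, satisfies $\|f'(0)\|\le r\sup_{\theta\in\mathbb R}\|f(\theta)\|$.*

This follows from the classical scalar inequality by taking inner products with unit vectors.

**Lemma B.6.** *Let $Z_x$ be $r$-wise independent random $D\times D$ matrices with $0\preceq Z_x\preceq I$ and $\|\sum_x\mathbb EZ_x\|\le1$. Then $\Pr[\|\sum_xZ_x\|\ge r]\le De^{2-r}$.*

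*Proof.* Put $Z=\sum_xZ_x$. The probability is at most $r^{-r}\,\mathbb E\operatorname{tr}Z^r$. This moment is unchanged if the matrices are made fully independent. Since $u^r\le(r/e)^re^u$ for $u\ge0$, the bound is then at most $e^{-r}\,\mathbb E\operatorname{tr}e^Z$. For independent matrices between $0$ and $I$, the matrix Chernoff estimate (Tropp, 2012) states that
$$\mathbb E\operatorname{tr}e^Z\le D\exp\big((e-1)\|\mathbb EZ\|\big),$$
which is at most $De^2$. ∎
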